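# Trading Memory for Time in Listing the M Best Solutions of Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth-first AND/OR search finds one optimal solution of a graphical model in linear memory, but its extension to the $m$ best solutions multiplies both time and memory by about $m$. We determine the price of $m$ solutions for every amount of memory and every pseudo tree. For a set $I$ of leaves of the pseudo tree, let $Z(I)$ be the number of joint assignments to these leaves and their ancestors. With memory $S$, the optimal worst-case time for listing the $m$ best solutions, in any order, is

$$m+\max_{I\neq\emptyset}\ \frac{Z(I)^{1/|I|}\;m^{1-1/|I|}}{S^{|I|-1}},$$

up to polynomial factors in time and memory. A deterministic search algorithm attains this bound, and an unconditional lower bound matches it even for randomized algorithms. In particular, memory $\sqrt m$ always makes the dependence on $m$ additive, while memory $m^{o(1)}$ can force a multiplicative overhead of $m^{1-o(1)}$. Between these extremes the tradeoff passes through infinitely many regimes.

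## 1. Introduction

A user of a graphical model often needs many good solutions. They may be checked against constraints that the model omits, or summed to approximate a partition function. In such uses a solution can be discarded once it has been processed, and the order of arrival is irrelevant. Nothing in the task requires memory proportional to the number $m$ of solutions.

Algorithms for the $m$-best task go back to Lawler (1972), who reduced it to repeated optimization, and Nilsson (1998), who organized that reduction on a junction tree. Two schemes of Flerova, Marinescu, and Dechter (2016) frame our question. Below, $n$ is the number of variables, $k$ bounds the domain size, $w^*$ is the induced width, and $h$ and $deg$ are the height and degree of the pseudo tree.

- BE+m-BF takes time $O(nk^{w^*+1}+nm)$, which is additive in $m$. It must store the tables of bucket elimination, and these are often too large.
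- m-AOBB searches the AND/OR tree depth-first and needs only $O(mn)$ space. Its time, $O(nk^h\,deg\cdot m\log m)$, is multiplicative in $m$, because lists of $m$ partial solutions are combined throughout the tree. Its authors found this overhead severe in experiments and saw no way to remove it without changing the approach (their Section 7.3).

We ask how the overhead depends on memory. If the search space cannot be stored, and perhaps neither can the output, how much more do $m$ solutions cost than one?

Our contribution is an answer for every pseudo tree and every choice of domain sizes. We present an algorithm, m-AOLF, that attains the bound in the abstract (Theorem 1). It interleaves independent subproblems, always working on the largest, and stores a subproblem once few of its solutions are relevant. We then prove a matching lower bound that assumes nothing about how an algorithm uses its memory (Theorem 2). Each term of the bound describes a separate obstacle: $|I|$ independent subproblems whose good solutions must be combined and do not fit in memory together.

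Section 2 gives background and fixes the model of computation. Section 3 defines and analyzes m-AOLF, and Section 4 proves the lower bound. Section 5 derives consequences for particular amounts of memory. Section 6 discusses related work and Section 7 concludes.

## 2. Background

### 2.1 Graphical Models and AND/OR Search Trees

A graphical model has variables $X_1,\dots,X_n$ with domains $D_i=\{0,\dots,k_i-1\}$, where $1\le k_i\le k$. It has $r$ cost functions, each defined on a subset of the variables called its *scope*. Function values are non-negative integers of at most $b$ bits. A *solution* is a full assignment, and its cost $c$ is the sum of the function values. Given $1\le m\le\prod_i k_i$, the *$m$-best task* is to list $m$ distinct solutions so that no unlisted solution is cheaper than a listed one.

A *pseudo tree* $\mathcal T$ of the model is a rooted tree on the variables in which every scope lies on a root-to-leaf path. It defines the *AND/OR search tree* (Dechter & Mateescu, 2007). An OR node for $X_i$ has an AND child for each value of $X_i$. That AND node has an OR child for each child of $X_i$ in $\mathcal T$. The arc into an AND node is weighted by the sum of the functions that become fully assigned there.

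A *solution tree* contains the root, one child of each of its OR nodes, and all children of each of its AND nodes. Solution trees correspond to solutions, and total weight equals cost. We identify the two.

### 2.2 Time and Memory

The cost functions are read-only tables with random access, and the search tree is implicit. Solutions are written in full, in any order, to a write-only stream. *Memory* means working memory, in bits. The notation $O^*$ hides factors polynomial in $n$, $r$, $b$ and $\log k$, of degree independent of all parameters. Logarithms are binary.

**DEFINITION 1 (tradeoff function).** *For a nonempty set $I$ of leaves of $\mathcal T$, let $Z(I)$ be the product of the domain sizes of all variables that lie on a path from the root to a member of $I$. With $d=|I|$, put*

$$\psi(I)=Z(I)^{1/d}\left(\frac{m^{1/d}}{S}\right)^{d-1},\qquad \Psi(m,S)=\max_{I\ne\emptyset}\psi(I).$$

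We write $\lambda$ for the number of leaves of $\mathcal T$, $Z_d$ for the largest $Z(I)$ with $|I|=d$, and $K=Z_1\le k^h$. The AND/OR search tree has between $K$ and $2nK$ nodes, so a single optimal solution can be found in time $O^*(K)$. Note that

$$Z_d\le K^d\qquad\text{and}\qquad \Psi(m,S)\ge K. \tag{1}$$

### 2.3 The Binary Search Tree

Two normalizations simplify the algorithm. First, we replace the weight $w$ of an arc that assigns $x_i$ to $X_i$ by $k^nw+x_ik^{i-1}$. This preserves strict comparisons between solutions and makes all their costs distinct. We denote the $m$-th smallest cost by $C_m^*$.

Second, we make the tree binary. An OR node for $X_i$ becomes a balanced binary tree of $k_i-1$ OR nodes, which *belong to* $X_i$. An AND node with $j$ children becomes a chain of $j$ binary AND nodes. The chain joins the $j$ subproblems and a new *terminal* node carrying the arc weight. When $j=0$, only the terminal remains.

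Call the resulting tree $B$. Each of its solution trees has at most

$$\ell=n(\lceil\log k\rceil+2)$$

nodes. Let $B_u$ be the subtree rooted at $u$ and $\mathrm{Sol}(u)$ its set of solution trees, so $|\mathrm{Sol}(u)|\le2^\ell$. If $\sigma$ contains $u$, then $\sigma|u\in\mathrm{Sol}(u)$ denotes the part of $\sigma$ in $B_u$. Two nodes are *incomparable* if neither lies in the subtree of the other.

The *volume* $\mathrm{vol}(u)$ is the number of OR nodes in $B_u$. It is computable in time $O^*(1)$ by a recursion on $\mathcal T$. We have

$$|B_u|\le\ell\,(\mathrm{vol}(u)+1),\qquad \sum_{v\in B_u}|B_v|\le\ell\,|B_u|. \tag{2}$$

For the first inequality, take the member of $\mathrm{Sol}(u)$ that always chooses the first child. For each OR node $v$, also take the member that leads to $v$, chooses the second child there, and chooses first children off the path to $v$. These $\mathrm{vol}(u)+1$ trees cover $B_u$. The second inequality holds because a path in $B$ from the root has at most $\ell$ nodes.

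## 3. Largest-First AND/OR Search for the *M* Best Solutions

The algorithm first defines a set of at most $3m$ candidates that includes the $m$ best solutions. It then enumerates this set without storing it.

### 3.1 Rounded Costs and Candidates

We round costs according to their ranks, a technique from deterministic approximate counting (Gopalan et al., 2011; see Section 6). Let $\varepsilon=1/\ell$.

**DEFINITION 2 (levels and tables).** *We define functions $\pi_u$ and $\rho_u$ on $\mathrm{Sol}(u)$ from the bottom up.*

- *If $u$ is a terminal, $\pi_u(\sigma)$ is its weight.*
- *If $u$ is an OR node and $\sigma$ chooses $v$, then $\pi_u(\sigma)=\rho_v(\sigma|v)$.*
- *If $u$ is an AND node with children $v,v'$, then $\pi_u(\sigma)=\rho_v(\sigma|v)+\rho_{v'}(\sigma|v')$.*

*Let $a_1\le\dots\le a_J$ be the values of $\pi_u$, with multiplicity. The set of* levels *of $u$ is*

$$L_u=\{a_{\lceil(1+\varepsilon)^j\rceil}: j=0,1,\dots\text{ and }(1+\varepsilon)^j\le J\}.$$

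*For $x\ge a_1$, let $\lfloor x\rfloor_u$ be the largest level not exceeding $x$. The level of $\sigma$ is $\rho_u(\sigma)=\lfloor\pi_u(\sigma)\rfloor_u$. The* table *of $u$ lists each $q\in L_u$ together with the number $\mathrm{cnt}_u(q)$ of members of $\mathrm{Sol}(u)$ of level $q$.*

Every level is attained. Since $\log(1+\varepsilon)\ge\varepsilon$, a node has at most $\ell^2+1$ levels. Its table can therefore be computed from its children's tables in time $O^*(1)$. By (2), a depth-first traversal computes the table of $u$ from scratch in time $O^*(\mathrm{vol}(u)+1)$ and memory $O^*(1)$.

The definition also gives an **exchange property**: replacing $\sigma|u$ by another member of $\mathrm{Sol}(u)$ of the same level changes no level at $u$ or outside $B_u$.

**LEMMA 1.** *The function $\rho=\rho_{\mathrm{root}}$ satisfies $\rho(\sigma)\le c(\sigma)$ for every solution. For every real $t$,*

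$$|\{\sigma:\rho(\sigma)\le t\}|\le3\,|\{\sigma:c(\sigma)\le t\}|.$$

*Proof.* The first claim holds because we only round down. For the second, we begin by showing that at every node

$$|\{\rho_u\le t\}|\le(1+\varepsilon)\,|\{\pi_u\le t\}|. \tag{3}$$

Let $i=|\{\pi_u\le t\}|$. If $i=0$, all levels exceed $t$ and both sides vanish. Otherwise choose $j$ with $(1+\varepsilon)^j\le i<(1+\varepsilon)^{j+1}$. If $(1+\varepsilon)^{j+1}>J$, then $J<(1+\varepsilon)i$ and (3) holds. If not, put $i'=\lceil(1+\varepsilon)^{j+1}\rceil>i$. Then $a_{i'}$ is a level exceeding $t$, so the left side of (3) is at most $i'-1<(1+\varepsilon)i$.

Let $\ell_u$ be the largest number of nodes in a member of $\mathrm{Sol}(u)$. We prove by induction that, within $\mathrm{Sol}(u)$ and for all $t$,

$$|\{\rho_u\le t\}|\le(1+\varepsilon)^{\ell_u}\,|\{c\le t\}|.$$

This is clear at a terminal. At an OR node, add the inequalities of the children and apply (3).

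At an AND node with children $v,v'$, fix $\sigma'\in\mathrm{Sol}(v')$ and apply the hypothesis at $v$ with threshold $t-\rho_{v'}(\sigma')$. Sum over $\sigma'$. Then fix $\sigma\in\mathrm{Sol}(v)$, apply the hypothesis at $v'$ with threshold $t-c(\sigma)$, and sum over $\sigma$. This gives $|\{\pi_u\le t\}|\le(1+\varepsilon)^{\ell_v+\ell_{v'}}|\{c\le t\}|$, and (3) completes the step.

At the root, $(1+\varepsilon)^\ell<3$. □

Let $\tau$ be the largest level of the root with $|\{\rho\le\tau\}|\le3m$. It can be read from the root's table. The *candidates* are the members of $\mathcal C=\{\sigma:\rho(\sigma)\le\tau\}$.

**PROPOSITION 1.** *The level $\tau$ exists, $|\mathcal C|\le3m$, and $\mathcal C$ contains the $m$ best solutions.*

*Proof.* Costs are distinct, so by Lemma 1 the set $\{\rho\le C_m^*\}$ contains the $m$ best solutions and has at most $3m$ members. It equals $\{\rho\le q\}$ for the level $q=\lfloor C_m^*\rfloor_{\mathrm{root}}$. Hence $\tau$ exists and $\tau\ge q$. □

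### 3.2 m-AOLF: Definition

Fix an integer $S\ge1$. We may assume $S\le m$, since (1) gives $\Psi(m,S)=K$ for all $S\ge m$. Put $\theta=2\ell S$.

A level $q$ of $u$ is *heavy* if $\mathrm{cnt}_u(q)>\theta$, and *light* otherwise. A node $u$ is heavy or light *in* $\sigma$ according to the level of $\sigma|u$. The same node can be heavy in one solution and light in another. A node of volume zero has only one solution tree, so it is always light.

The *cache* of $u$ consists of all nodes occurring in members of $\mathrm{Sol}(u)$ of light level, stored as a tree together with their tables.

**LEMMA 2.** *The cache of $u$ can be built in time $O^*(\mathrm{vol}(u)+1)$ and memory $O^*(S)$.*

*Proof.* At most $(\ell^2+1)\theta$ members of $\mathrm{Sol}(u)$ have a light level, so the cache has at most $\ell(\ell^2+1)\theta$ nodes.

For $v\in B_u$, let $E(v)$ be the set of levels that these members take at $v$. Then $v$ is in the cache exactly when $E(v)\ne\emptyset$, and $E(u)$ is the set of light levels of $u$. Let $y$ be a child of $v$, with sibling $y'$, and let $q\in L_y$. By the exchange property:

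- if $v$ is an OR node, $q\in E(y)$ exactly when $\lfloor q\rfloor_v\in E(v)$;
- if $v$ is an AND node, $q\in E(y)$ exactly when $\lfloor q+q'\rfloor_v\in E(v)$ for some $q'\in L_{y'}$.

Descend from $u$ through the nodes with nonempty $E$, computing their children's tables from scratch. The time is $O^*(\sum_{v\in B_u}|B_v|)$, and (2) applies. □

A *partial solution tree* contains the root of $B$. Each of its nodes is either a *tip*, with no children included, an OR node with one child included, or an AND node with both. To *extend* a non-terminal tip is to add one child at an OR node, or both children at an AND node.

**DEFINITION 3 (states).** *A* state *$P$ is a partial solution tree in which some nodes are marked heavy or light. A candidate* matches *$P$ if it contains $P$ and every marked node has the indicated status in it. A state is* viable *if some candidate matches it.*

**LEMMA 3.** *Given the tables of its nodes, the viability of a state can be decided in time $O^*(1)$.*

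*Proof.* From the bottom up, compute at each node $u$ the levels attainable by members of $\mathrm{Sol}(u)$ that respect the part of $P$ in $B_u$. At a tip, start with $L_u$. At an OR node, round the attainable levels of the chosen child. At an AND node, round the pairwise sums of the attainable levels of the children. In each case, delete the levels that contradict the node's mark. The state is viable exactly when a level at most $\tau$ remains at the root. □

Order the nodes of $B$ by decreasing volume, breaking ties by increasing depth and then from left to right. Write $u\prec v$ when $u$ comes first. Every node precedes its proper descendants. Algorithm 1, m-AOLF (AND/OR largest-first search), processes tips in this order.

```
Algorithm 1: m-AOLF(S)
Input: a model, a pseudo tree, integers m and S
Output: the m best solutions

1  Compute the table of the root and the level τ.
2  Let P0 consist of the unmarked root.
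3  By binary search, find the least t such that Search(P0)
   reports at least m candidates of cost at most t.
4  Run Search(P0) again and print the candidates of cost at most t.

Search(P)
5  if P is not viable, return
6  if every tip of P is marked, call Finish(P) and return
7  let u be the first unmarked tip of P in the order ≺
8  build the cache of u
9  Search(P with u marked light)
10 discard the cache of u
11 if u is not a terminal
12     compute the tables of the children of u
13     for each extension P' of P at u
14         Search(P' with u marked heavy)

Finish(P)
15 if every tip of P is a terminal, report P and return
16 let u be the leftmost non-terminal tip of P
17 for each extension P' of P at u
18     if the new nodes are cached and P' is viable, call Finish(P')
```

New nodes are unmarked when added, and every state carries the tables of its nodes. Reported candidates are counted or printed, and never stored.

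For intuition, consider two independent subproblems of size $K$. Suppose each has $\sqrt m$ evenly scattered good assignments, and the candidates are their combinations. The search halves the two subproblems alternately, until a piece holds about $S$ good assignments and can be cached. It reaches about $m/S^2$ pairs of pieces, each of size about $KS/\sqrt m$. The total is $K\sqrt m/S$, which is the term of $\Psi$ with $d=2$.

### 3.3 Properties of m-AOLF

**THEOREM 1.** *For every graphical model, pseudo tree, $m$ and $S$, algorithm m-AOLF has the following properties.*

1. *Soundness and completeness: it prints the $m$ best solutions, each once.*
2. *Memory: it uses $O^*(S)$ bits.*
3. *Time: it runs in time $O^*(m+\Psi(m,S))$.*

We prove the first two properties in Section 3.3.1 and the third in Section 3.3.2.

#### 3.3.1 Soundness, Completeness and Memory

**PROPOSITION 2.** *Search$(P_0)$ reports every candidate exactly once. It spends total time $O^*(m)$ in Finish.*

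*Proof.* Consider a call that selects $u$ in line 7. In a matching candidate, $u$ is either light or heavy. If it is heavy, it is not a terminal, and the candidate contains exactly one extension at $u$. Thus lines 9 and 14 partition the candidates matching $P$. By induction, every candidate matches exactly one state passed to Finish in line 6.

All tips of such a state are marked light, and their caches are in memory. Hence every node that a matching candidate uses below these tips is cached, and Finish reports exactly the matching candidates, each once. Every call of Finish is viable, so it leads to a report within $\ell$ further extensions. Lemma 3 now bounds the time per report by $O^*(1)$. □

By Propositions 1 and 2, line 3 finds $t=C_m^*$, which proves property 1. Each recursive call of Search marks another node of a tree with at most $\ell$ nodes. Memory therefore holds $O(\ell)$ states and at most $\ell$ caches, and Lemma 2 proves property 2.

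#### 3.3.2 Running Time

Costs have $O^*(1)$ bits, so lines 3 and 4 run Search$(P_0)$ only $O^*(1)$ times. We analyze one run.

Call an invocation of Search *active* if it reaches line 7. An active call that selects $u$ takes time $O^*(\mathrm{vol}(u)+1)$, counting the viability tests of its at most three successors but none of their further work. We will charge this time to sets of heavy nodes.

Let $\mathcal A_d$ be the family of sets of $d$ pairwise incomparable nodes that are all present and heavy in one candidate.

**LEMMA 4.** *The family $\mathcal A_d$ is empty for $d>\lambda$. For $1\le d\le\lambda$,*

$$|\mathcal A_d|\le3m\,(\ell/\theta)^d,\qquad \sum_{A\in\mathcal A_d}\ \prod_{v\in A}\mathrm{vol}(v)\le(\ell n)^dZ_d.$$

*Proof.* Let $A\in\mathcal A_d$ be heavy in the candidate $\sigma$. At each $v\in A$ we may independently replace $\sigma|v$ by any member of $\mathrm{Sol}(v)$ of the same level. By the exchange property, this yields more than $\theta^d$ candidates containing $A$. A candidate contains at most $\ell^d$ sets of $d$ nodes, so $|\mathcal A_d|\,\theta^d\le3m\ell^d$.

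The sum in the second inequality counts pairs $(A,Y)$, where $Y$ consists of one OR node from $B_v$ for each $v\in A$. The nodes of $Y$ are pairwise incomparable. They lie in a common solution tree, obtained by suitable replacements below the members of $A$.

Within a solution tree, the OR nodes belonging to the variables on one root-to-leaf path of $\mathcal T$ lie on one path of $B$. So the nodes of $Y$ belong to $d$ pairwise incomparable variables. Heavy nodes have positive volume, so every $A$ has at least one such $Y$. This forces $d\le\lambda$.

There are at most $n^d$ choices for these variables. Fix them, and form $I$ by taking a leaf at or below each. The set $Y$ is determined by an assignment to their proper ancestors and, for each chosen $X_i$, one of $k_i-1$ positions in its binary tree. This gives at most $Z(I)\le Z_d$ possibilities. Finally, each $Y$ is paired with at most $\ell^d$ sets $A$, since each of its nodes has at most $\ell$ ancestors, itself included. □

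In a state passed to Search, the nodes marked heavy are exactly the non-tips. For an active call other than the initial one, let $A(P)$ be the set of nodes marked heavy that have no child marked heavy. This set is nonempty, and its members are pairwise incomparable. Since $P$ is viable, $A(P)\in\mathcal A_d$ for $d=|A(P)|$.

**LEMMA 5.** *For each $A\in\mathcal A_d$, at most $2^d\ell$ active calls have $A(P)=A$. The tip $u$ selected by any of them satisfies*

$$\mathrm{vol}(u)+1\le2\Big(\prod_{v\in A}\mathrm{vol}(v)\Big)^{1/d}.$$

*Proof.* The selected tip is the first unmarked one, and new tips are its children. Along any branch of the recursion, nodes are therefore selected in increasing $\prec$-order. In particular, all marked nodes precede $u$. Hence $\mathrm{vol}(v)\ge\max\{1,\mathrm{vol}(u)\}$ for each $v\in A$, which gives the inequality.

The nodes marked heavy are the members of $A$ and their ancestors. At a proper ancestor that is an OR node, the chosen child is the one leading to $A$. The underlying tree of $P$ is thus determined by the choices at the OR nodes of $A$, which leaves at most $2^d$ possibilities. There are at most $\ell$ choices of $u$. Given $u$, the tips preceding it are marked light and the others are unmarked.

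It remains to see that no state is visited twice. If one call descends from another, it has more marks. Otherwise the two calls diverge at some selected node, and they differ in its mark or in its chosen child. □

*Proof of Theorem 1, property 3.* The initial call costs $O^*(K)$. By Lemma 5, Hölder's inequality and Lemma 4, the sum of $\mathrm{vol}(u)+1$ over the other active calls is at most

$$
\begin{aligned}
\sum_{d=1}^{\lambda}2^{d+1}\ell\sum_{A\in\mathcal A_d}\Big(\prod_{v\in A}\mathrm{vol}(v)\Big)^{1/d}
&\le\sum_{d=1}^{\lambda}2^{d+1}\ell\,\big((\ell n)^dZ_d\big)^{1/d}\big(3m(\ell/\theta)^d\big)^{1-1/d}\\
&\le12\,\ell^2n\sum_{d=1}^{\lambda}\frac{Z_d^{1/d}\,m^{1-1/d}}{S^{d-1}}\\
&\le12\,\ell^2n^2\,\Psi(m,S).
\end{aligned}
$$

The second line uses $\ell/\theta=1/(2S)$, which cancels the factor exponential in $d$. Adding the $O^*(m)$ time of Finish and using $K\le\Psi$ completes the proof. □

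## 4. Optimality of m-AOLF

We now show that the bound cannot be improved on any pseudo tree, apart from its polynomial factors.

### 4.1 Query Algorithms

A *query algorithm* with $S$ bits knows $\mathcal T$, the domains, the scopes and $m$. At each step it may print any number of solutions. It then reads one table entry and updates its $S$-bit memory. After at most $Q$ queries it may print further solutions, and it halts.

Its actions are arbitrary functions of its memory, the step number, the answer just received, and a freely accessible random string. Computation is free. An ordinary algorithm fits this model after adding a buffer for the solution being printed, and its running time is at least $\max\{Q,m\}$.

**THEOREM 2.** *Fix any pseudo tree, domain sizes and $m$, and an integer $S\ge\max\{16,\log m\}$. Suppose a query algorithm with $S$ bits solves the $m$-best task with probability at least $2/3$ on every model that has this pseudo tree, these domains, and at most $n$ functions with values in $\{0,1\}$. Then*

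$$Q+m\ge\Psi(m,S)/50.$$

### 4.2 Proof of the Lower Bound

For a set of leaves $I=\{Y_1,\dots,Y_d\}$, an *$I$-model* has a $0/1$ function $f_i$ on the path from the root to $Y_i$, for each $i$. Every variable outside these paths has a fixed unary cost, equal to 0 at value 0 and to 1 elsewhere.

A solution *uses* one entry of each $f_i$. A solution of cost zero is determined by the $d$ entries that it uses.

**LEMMA 6.** *Under the hypotheses of Theorem 2, $Q+m\ge2K/3$.*

*Proof.* Take $I=\{Y_1\}$ with $Z(I)=K$. Give $f_1$ a single zero at a uniformly random position. The unique solution of cost zero must be printed.

Fix the random string and run the algorithm on the all-ones table. At most $Q+m$ entries are queried or used by its first $m$ outputs. If the zero is anywhere else, the run is the same and the answer is wrong. Thus the success probability is at most $(Q+m)/K$. □

**LEMMA 7.** *Let table entries be zero independently with probability $p$. Consider a deterministic procedure that makes at most $g$ queries and then names a set of entries. If $z$ is a positive integer and $g+z\le z/(6p)$, the probability that it names at least $z$ entries, all of them zeros, is at most $2^{-z}$.*

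*Proof.* Let the procedure also query the first $z$ entries that it names, and omit repeated queries. In the stated event it sees at least $z$ zeros in at most $g+z$ queries. Answers to fresh queries are independent, so the probability is at most

$$\binom{g+z}{z}p^z\le\left(\frac{e(g+z)p}{z}\right)^z\le2^{-z}.\qquad\square$$

*Proof of Theorem 2.* Choose $I=\{Y_1,\dots,Y_d\}$ with $\psi(I)=\Psi$. If $d=1$, Lemma 6 suffices. Suppose $d\ge2$, and put

$$Z=Z(I),\qquad p_0=(m/Z)^{1/d},\qquad\text{so that}\qquad\Psi=\frac{m}{p_0S^{d-1}}.$$

If $p_0>1/24$, then $\Psi<24m/S<2m$ and we are done. Otherwise put $p=2p_0\le1/12$. Draw an $I$-model by making each entry of each $f_i$ zero independently with probability $p$.

**Step 1: there are usually at least $m$ solutions of cost zero.** Call a variable *private to $i$* if it lies on the path to $Y_i$ and on none of the other $d-1$ paths. Call it *shared* if it lies on at least two paths. Let $U_i$ be the number of assignments to the variables private to $i$. Then $Z(I\setminus\{Y_i\})=Z/U_i$, and Definition 1 gives

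$$\psi(I\setminus\{Y_i\})=\psi(I)\cdot\frac{S}{(p_0U_i)^{1/(d-1)}}.$$

Since $I$ maximizes $\psi$, we obtain

$$p_0U_i\ge S^{d-1}\quad\text{for every }i. \tag{4}$$

Let $\Gamma$ be the number of solutions of cost zero. Its mean is $p^dZ=2^dm\ge4m$. Write $\Gamma=\sum_a\Gamma_a$, where $\Gamma_a$ counts those that agree with an assignment $a$ to the shared variables. Each $\Gamma_a$ is a product of $d$ independent binomial variables with parameters $(U_i,p)$. By (4) and $S\ge16$,

$$\frac{\operatorname{Var}\Gamma_a}{(\mathbb E\,\Gamma_a)^2}\le\prod_{i=1}^d\Big(1+\frac1{pU_i}\Big)-1\le\exp\Big(\frac{d}{2S^{d-1}}\Big)-1\le e^{1/16}-1<\frac1{15}.$$

The standard deviation of a sum is at most the sum of the standard deviations, whether or not the terms are independent. Hence $\operatorname{Var}\Gamma\le(\mathbb E\,\Gamma)^2/15$. Chebyshev's inequality gives

$$\Pr[\Gamma<m]\le\frac{16}{9}\cdot\frac1{15}<\frac18.$$

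**Step 2: a short phase prints few solutions.** Fix a random string for which the algorithm succeeds with probability at least $2/3$ over the random model. Put $z=3S$ and $g=\lfloor z/(12p)\rfloor$. Since $p\le1/12$,

$$g+z\le\frac z{6p}\qquad\text{and}\qquad g=\Big\lfloor\frac S{8p_0}\Big\rfloor\ge\frac S{9p_0}.$$

Divide the computation into $J=\max\{1,\lceil Q/g\rceil\}$ phases of at most $g$ queries, assigning the final outputs to the last phase. We claim that

$$J\ge\frac{4m}{9S^d}. \tag{5}$$

This is immediate if $J>m$, so assume $J\le m\le2^S$.

A phase number and an initial memory content define a deterministic procedure. Call this pair *lucky* on a model if the solutions printed by the procedure use at least $z$ distinct entries of $f_1,\dots,f_d$, all of them zeros. By Lemma 7 and a union bound, some pair is lucky with probability at most $J\,2^S\,2^{-3S}\le2^{-S}$.

Since $2/3>1/8+2^{-S}$, there is a model on which the algorithm succeeds, $\Gamma\ge m$, and no pair is lucky. On that model all $m$ printed solutions have cost zero, so each phase uses fewer than $z$ entries. A phase that uses $z_i$ entries of $f_i$ prints at most

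$$\prod_{i=1}^dz_i\le(z/d)^d=(3/d)^dS^d\le\tfrac94S^d$$

solutions. This proves (5).

**Step 3: counting queries.** If $J=1$, then (5) and (1) give $\Psi\le K(m/S^d)^{1-1/d}\le9K/4$, and Lemma 6 suffices. If $J\ge2$, then

$$Q\ge(J-1)g\ge\frac{Jg}2\ge\frac12\cdot\frac{4m}{9S^d}\cdot\frac S{9p_0}=\frac2{81}\Psi\ge\frac{\Psi}{50}.\qquad\square$$

Thus m-AOLF, given $O^*(S)$ bits, is within a factor $O^*(1)$ of the best worst-case time achievable with $S$ bits on the same pseudo tree and domains.

## 5. The Impact of Memory

### 5.1 When the Dependence on $m$ Is Additive

By Lemma 6, time of order $K+m$ is necessary with any amount of memory. The following threshold says how much memory is needed to reach it. Put $S^*=0$ if $\lambda=1$, and otherwise

$$S^*=\max_{2\le d\le\lambda}\left(\frac{Z_d^{1/d}\,m^{1-1/d}}{\max\{K,m\}}\right)^{1/(d-1)}.$$

**COROLLARY 1.** *The $m$-best task can be solved in time $O^*(K+m)$ with $O^*(1+S^*)$ bits, and $S^*\le\sqrt{\min\{m,K\}}$. If $\max\{16,\log m\}\le S\le S^*$, every query algorithm as in Theorem 2 has $Q+m=\Omega\big((K+m)\,S^*/S\big)$.*

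*Proof.* If $S\ge S^*$, every term of $\Psi$ is at most $\max\{K,m\}$. If $S\le S^*$, the term that defines $S^*$ equals $\max\{K,m\}(S^*/S)^{d-1}$. Now apply Theorems 1 and 2.

By (1), the $d$-th term in the definition of $S^*$ is at most $m^{1/d}$ when $m\le K$. When $m\ge K$, it is at most $(K/m^{1/d})^{1/(d-1)}\le K^{1/d}$. □

The memory that m-AOBB already uses is therefore more than enough, up to polynomial factors, to remove its multiplicative overhead. Moreover, $O^*(k^{h/2})$ bits suffice for every $m$.

### 5.2 Below the Threshold

Consider a pseudo tree consisting of a stem with $R$ joint assignments, followed by $\lambda$ disjoint paths with $U$ joint assignments each. Then $K=RU$ and $Z_d=RU^d$, so

$$\frac{\Psi(m,S)}K=\max_{1\le d\le\lambda}\left(\frac{(m/R)^{1/d}}S\right)^{d-1}. \tag{6}$$

The right side is also an upper bound for any pseudo tree in which the variables common to all root-to-leaf paths have $R$ joint assignments, because then $Z_d\le R(K/R)^d$. Taking $S=1$ shows that the best $R$ solutions can be listed in time $O^*(K)$ and polynomial memory.

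For the opposite extreme, let $m$ be a power of two. Take a root with a single value, followed by $\log m$ paths of $\log m$ binary variables each. Then $K=m$ and $n=O(\log^2m)$. On the models of Theorem 2, all hidden factors are polylogarithmic in $m$.

**COROLLARY 2.** *On these pseudo trees, with $S=m^\alpha\ge2$, the overhead $\Psi/K$ is given by Table 1. It also satisfies*

$$m\,2^{-2\sqrt{\log m\,\log S}}\ \le\ \Psi/K\ \le\ S\,m\,2^{-2\sqrt{\log m\,\log S}}.$$

*In particular, memory $m^{o(1)}$ forces overhead $m^{1-o(1)}$.*

| Memory exponent | Maximizing number of leaves | Overhead |
|---|---|---|
| $\alpha\ge1/2$ | 1 | $1$ |
| $1/6\le\alpha\le1/2$ | 2 | $m^{1/2}/S$ |
| $1/12\le\alpha\le1/6$ | 3 | $m^{2/3}/S^2$ |
| $\frac1{d(d+1)}\le\alpha\le\frac1{d(d-1)}$ | $d$ | $m^{1-1/d}/S^{d-1}$ |

Table 1: The optimal overhead of $m$ solutions relative to one.

*Proof.* The exponent of $m$ in the $d$-th term of (6) is $(d-1)(1/d-\alpha)$. Passing from $d$ to $d+1$ changes it by $1/(d(d+1))-\alpha$, which gives the table.

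The logarithm of the $d$-th term is $\log m-(\log m)/d-(d-1)\log S$. Taking $d=\lceil\sqrt{\log m/\log S}\,\rceil$ gives the lower estimate. The inequality $(\log m)/d+d\log S\ge2\sqrt{\log m\log S}$ gives the upper one. □

## 6. Related Work

**Repeated optimization and list propagation.** Lawler's (1972) scheme with a depth-first AND/OR solver takes time $O^*(mK)$, as does m-AOBB (Flerova et al., 2016). Theorem 1 gives $O^*(m+Km^{1-1/\lambda})$ already with polynomial memory, and $O^*(m+K)$ with memory $O^*(\sqrt m)$.

**Compilation.** Nilsson (1998), BE+m-BF, Eppstein and Kurz (2017), and ranked enumeration algorithms for joins (Tziavelis et al., 2020) pay little per solution after storing a dynamic program. Ghosh et al. (2012) work with explicitly stored AND/OR structures. When the stored structure fits in memory, these methods can be faster than any traversal of the AND/OR tree. Eppstein and Kurz also give a logarithmic-space algorithm for fixed treewidth and a fixed number of solutions.

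**Inference with bounded memory.** Recursive conditioning (Darwiche, 2001) trades time for space by caching. Deeds et al. (2025) develop such tradeoffs for sum-product queries on pseudo trees. Their bounds are upper bounds, count the output as part of the space, and do not address the $m$-best task. We know of no earlier tight time-space tradeoff for that task on AND/OR trees.

**Joins with bounded local memory.** Hu and Yi (2016, 2019) bound the cost of listing a whole join in external-memory and parallel models. Their bounds also maximize over subsets of relations and involve the sizes of sub-joins. They are the closest precedent for the form of $\Psi$: when $m=Z(I)$, our term becomes the familiar $Z(I)/S^{|I|-1}$. In their setting the query has fixed size, intermediate data can be kept outside local memory, and the lower bounds treat tuples as indivisible. Here the desired solutions are selected by cost, must be found again once forgotten, and may be encoded in memory in any way.

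**Techniques.** Rounding by rank comes from approximate counting of knapsack solutions (Gopalan et al., 2011). Abo Khamis et al. (2021) and Tziavelis et al. (2023) use such approximations for additive inequalities over joins, and Lemma 1 is an adaptation of this idea. Splitting the largest dimension first is standard in cache-oblivious algorithms (Frigo et al., 1999). Otten and Dechter (2011) interleave AND/OR subproblems to obtain anytime behavior. Section 4 uses the phase method of Borodin and Cook (1982), with a count of outputs per phase in the manner of Hong and Kung (1981). The new ingredients are the search over heavy and light marks, its analysis in Lemmas 4 and 5, and hard distributions that match it on every pseudo tree.

## 7. Conclusion

We showed that listing the $m$ best solutions with memory $S$ takes time $m+\Psi(m,S)$ in the worst case, for every pseudo tree and all domain sizes, up to polynomial factors in time and memory. The multiplicative overhead of depth-first $m$-best search can always be removed with about $\sqrt m$ memory, and with much less memory almost all of it can be unavoidable.

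The results have three limits. First, they concern unordered output. Sorted output is harder even with one variable, because sorting $K$ integers requires a time-space product of $\Omega(K^2)$ (Beame, 1991). Second, the hard models have scopes that are entire paths of the pseudo tree. The lower bound applies to all algorithms for general tables, including any search that sees only arc weights, but it does not exclude faster methods that exploit small scopes. Third, we have not optimized the polynomial factors or evaluated m-AOLF experimentally. Combining it with heuristic pruning is a natural next step.
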